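\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}_{\{\ell\}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}_n}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\err}{\operatorname{err}}

\title{A Short Proof of the Minimax Rates for Community Detection in Inhomogeneous Multilayer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
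When several networks are recorded on one set of nodes, their community structures often agree only approximately. For a two-block model of this situation, Chen, Liu and Ma found the minimax rates, with sharp exponents, for estimating the common structure and the structure of each layer. We give a short, self-contained proof of their theorem. All the lower bounds come from one testing problem, whose error is bounded by Jensen's inequality. For the upper bounds, we write their refinement step in terms of clipped log-likelihood ratios. Clipping matters in so few layers that a plain union bound gives the sharp exponent. The proof also removes their condition linking the number of layers to the signal strength.
\end{abstract}

\section{Introduction}

Many relational datasets consist of several networks, or layers, on a common set of nodes. The communities of one layer usually resemble those of the others without being equal to them. The \emph{inhomogeneous multilayer stochastic block model}, which goes back to Paul and Chen \cite{PC20}, is a simple description of such data.

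Fix a global assignment $z^\star\in\{\pm1\}^n$. Independently for every node $i\in[n]$ and layer $\ell\in[L]$, the label $z^{(\ell)}_i$ equals $z_i^\star$ with probability $1-\rho$ and $-z_i^\star$ with probability $\rho$. We observe $L$ symmetric adjacency matrices with zero diagonals. Given the labels, their entries with $i<j$ are independent, and
\[
A^{(\ell)}_{ij}\sim
\begin{cases}
P_\ell:=\operatorname{Bern}(p_\ell)&\text{if }z_i^{(\ell)}=z_j^{(\ell)},\\
Q_\ell:=\operatorname{Bern}(q_\ell)&\text{otherwise.}
\end{cases}
\]
There are two tasks: \emph{global estimation} of $z^\star$, and \emph{individualized estimation} of each $z^{(\ell)}$. In both, the loss is the proportion of misclustered nodes,
\[
\cL(\hat z,z)=n^{-1}\{\dH(\hat z,z)\wedge\dH(-\hat z,z)\}.
\]

For $\rho=0$ the tasks coincide, and the optimal rate was found in \cite{PC16}. Chen, Liu and Ma \cite{CLM} solved both problems for $\rho=o(1)$ and discovered that the exponents depend on a parity. Their proof runs to several dozen pages. The purpose of this paper is to prove the same theorem by a short argument.

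\subsection{Main Contributions}

Let $\cP$ be the set of $z^\star$ whose two community sizes lie in $[n/(2\beta),n\beta/2]$. The parameters $L,\rho,\beta,p_\ell,q_\ell$ are known and may vary with $n$. As in \cite{CLM}, we assume throughout that
\begin{equation}\label{eq:standing}
\rho=o(1),\qquad 1\le\beta=1+o(1),\qquad q_\ell<p_\ell\le(Cq_\ell)\wedge(1-c)\quad\text{for all }\ell,
\end{equation}
where $C>1$ and $c\in(0,1)$ are constants. For $t\in[0,1]$ and $S\subseteq[L]$, define
\[
h_\ell(t)=-\log\sum_{x\in\{0,1\}}P_\ell(x)^{1-t}Q_\ell(x)^t,\qquad
I_t^{(\ell)}=h_\ell(t)+h_\ell(1-t),\qquad
a_S(t)=\frac n2\sum_{\ell\in S}I_t^{(\ell)}.
\]
We abbreviate $a_S=a_S(1/2)$, and write $a_\ell(t)$ and $a_\ell$ when $S=\{\ell\}$. The label noise enters through
\[
J=-\log\big(2\sqrt{\rho(1-\rho)}\big),\qquad \lambda=\log\frac{1-\rho}{\rho}.
\]
For an integer $k\ge0$, let $\epsilon_k\in\{0,1\}$ be its parity, and put
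\begin{equation}\label{eq:E}
\cE(S,k)=kJ+\max_{0\le t\le1}\big\{a_S(t)+\epsilon_k(1-2t)J\big\}.
\end{equation}
In the notation of \cite{CLM}, this is $kJ_\rho+\psi_S^\star(0)$ for even $k$ and $(k+1)J_\rho+\psi_S^\star(-2J_\rho)$ for odd $k$. Their signal-to-noise ratios are therefore $\cI_S=\cE(S,|S^c|)$ and $\cJ=\cE(\{\ell\},1)$.

\subsubsection{The two rates}

Set
\[
M=\min_{S\subseteq[L]}\cI_S,\qquad M_\ell=\min_{S\ni\ell}\cI_S.
\]
The main theorem of \cite{CLM} says that the global and individualized minimax rates are, respectively,
\begin{equation}\label{eq:rates}
e^{-(1+o(1))M}\qquad\text{and}\qquad e^{-(1+o(1))M_\ell}+e^{-(1+o(1))\cJ}.
\end{equation}
It consists of lower bounds on the expected loss \cite[Theorems 2.1 and 2.2]{CLM}, and matching upper bounds in probability for a two-stage algorithm with any consistent initialization \cite[Theorems 4.4 and 4.5]{CLM}. We prove these as Theorems~\ref{thm:lower} and~\ref{thm:upper}. No result of \cite{CLM} is used.

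\subsubsection{Lower bounds}

The original proof makes three separate reductions to testing. It then treats the two parities separately, and divides the odd case into three regimes, two of which need a central limit theorem. We use one reduction and one inequality, valid for either parity and any signal strength. The assumptions of \cite{CLM} that $p_\ell/q_\ell$ stays away from $1$ and that $\log L\ll n^{c'}$ for some $c'<1$ are not needed.

\subsubsection{Upper bounds}

The original proof bounds the error by a sum over all $2^L$ sets of layers. It compares this sum with its largest term using alternating products and Sion's minimax theorem. For global estimation this requires
\begin{equation}\label{eq:side}
\log L+Le^{-c'J}\ll M\quad\text{for some }c'\in(0,1),
\end{equation}
and a similar condition is imposed for individualized estimation. We sum only over subsets of the layers with $a_\ell>\sqrt J$. There are at most $M/\sqrt J$ such layers, so the sum has $e^{o(M)}$ terms. The comparison step disappears, and so does \eqref{eq:side}.

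\subsection{Related Work}

The minimax study of block models was developed by Zhang and Zhou \cite{ZZ}. Leave-one-out refinement followed by alignment is due to Gao, Ma, Zhang and Zhou \cite{GMZZ}. For homogeneous multilayer networks, see \cite{PC16,XJL}. The closest work is \cite{CLM}, and we know of no other proof of \eqref{eq:rates}. From it we take the refinement algorithm, the testing problems indexed by sets of layers, the dominant outcome in those problems, and the parity-dependent choice of the Chernoff parameter.

Several other ideas are borrowed. Gao and Zhang \cite{GZ} use pairwise products to remove the global ambiguity from the loss in synchronization problems. Bounding a testing error below by the Chernoff bound, with a standard deviation lost in the exponent, goes back to Shannon, Gallager and Berlekamp \cite{SGB}. Zhou and Li \cite{ZL} sharpen that bound and apply it to block models. The clipping formula is the usual max-product update for an Ising model on a tree; see \cite{MM} for background. The initializer in Section~\ref{sec:init} is a weighted version of the method of Gu\'edon and Vershynin \cite{GV}.

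\subsection{Paper Organization}

Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:upper} shows that it is optimal. The remaining proofs are in the appendices. The separate analysis of spectral clustering in \cite{CLM} and the supplementary extensions there are not needed, and we do not revisit them.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\wedge$ and $\vee$ for minimum and maximum, and $\dH$ for Hamming distance. The subscript $-i$ deletes node $i$. We always take $n$ large; in particular $\rho\le1/4$ and $J\ge1$. All $o(1)$ terms are uniform in $i,\ell,S,t$ and $z^\star\in\cP$. If $\rho=0$, we read $J=\lambda=\infty$ and $0\cdot\infty=0$.

Taking $t=1/2$ in \eqref{eq:E} gives
\begin{equation}\label{eq:Ebasic}
\cE(S,k)\ge kJ+a_S.
\end{equation}
Put $\Lambda=J\wedge a_{[L]}$. Since $a_S(t)\le a_S$ (Lemma~\ref{lem:info}), we have $\Lambda\le M\le M_\ell\le\cI_{[L]}=a_{[L]}$ and $\cJ\ge J\ge\Lambda$. Thus the conditions $M\to\infty$, $M_\ell\wedge\cJ\to\infty$ and $\Lambda\to\infty$ are equivalent. We also use
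\begin{equation}\label{eq:lambda}
J\le\lambda/2\le J+\log2,\qquad \rho\le e^{-2J}.
\end{equation}
A \emph{flip} is a random sign that equals $-1$ with probability $\rho$. For $k$ independent flips, each outcome with sum $x$ has probability
\begin{equation}\label{eq:flips}
(1-\rho)^{(k+x)/2}\rho^{(k-x)/2}=2^{-k}e^{-kJ+\lambda x/2}.
\end{equation}

\section{Fundamental Limits}\label{sec:lower}

\paragraph{The minimax risks.} Define
\[
R_\star=\inf_{\hat z}\sup_{z^\star\in\cP}\E\cL(\hat z,z^\star),\qquad
R_\ell=\inf_{\hat z}\sup_{z^\star\in\cP}\E\cL(\hat z,z^{(\ell)}).
\]
In this section we assume that
\begin{equation}\label{eq:slack}
\cP\text{ contains an assignment whose two communities differ in size.}
\end{equation}
This excludes only a parameter space made up of exact bisections. The proof in \cite{CLM} uses \eqref{eq:slack} tacitly, since it lets a set of labels vary freely. Without it the lower bound is false (Remark~\ref{rem:slack}).

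\subsection{One Testing Problem for Both Tasks}

Fix $S\subseteq[L]$, $k\ge0$ and integers $m=(m_r)_{r\in S}$ in $[0,n-1]$. A uniform sign $\sigma$ is to be guessed from the following observations, which are independent given $\sigma$:
\begin{itemize}
\item $k$ copies of $\sigma$, each multiplied by a flip;
\item for each $r\in S$, $m_r$ edge variables with law $P_r$ if $\sigma=1$ and $Q_r$ if $\sigma=-1$, and $n-1-m_r$ edge variables with these laws exchanged.
\end{itemize}
Let $\err(S,k,m)$ be the smallest possible error probability, and let $D_r=|2m_r-(n-1)|$.

\begin{lemma}[Reduction to testing]\label{lem:reduce}
Assume \eqref{eq:slack}. Let $(R,S,k)$ be any of
\[
(R_\star,S,|S^c|),\qquad (R_\ell,S,|S^c|)\text{ with }\ell\in S,\qquad (R_\ell,\{\ell\},1).
\]
Then $R\ge\frac18\E\err(S,k,m)$ for some random $m$ with $\E D_r\le\sqrt n$ for all $r\in S$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:reduce}.\end{proof}

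\begin{lemma}[Lower bound on the testing error]\label{lem:test}
For all $S,k,m$,
\[
\err(S,k,m)\ge2^{-k-2}\exp\Big\{-\cE(S,k)-\frac1n\sum_{r\in S}D_ra_r-\sqrt{2Ka_S}\Big\},
\qquad K:=4C^2/c^2.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:test}.\end{proof}

\subsection{Minimax Lower Bounds}

\begin{theorem}[Lower bounds for global and individualized estimation]\label{thm:lower}
Assume \eqref{eq:standing} and \eqref{eq:slack}. If $M\to\infty$, there is a sequence $\delta_n=o(1)$, independent of $\ell$, such that
\[
R_\star\ge e^{-(1+\delta_n)M},\qquad
R_\ell\ge e^{-(1+\delta_n)M_\ell}+e^{-(1+\delta_n)\cJ}.
\]
If $M=O(1)$, then $R_\star$ is bounded away from zero. If $M_\ell\wedge\cJ=O(1)$, then so is $R_\ell$.
\end{theorem}

\begin{proof}
Combine the two lemmas and apply Jensen's inequality to the expectation over $m$. By \eqref{eq:Ebasic}, $k\le\cE(S,k)/J$ and $a_S\le\cE(S,k)$. Hence $R\ge\Phi(\cE(S,k))$, where
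\[
\Phi(x)=\tfrac1{32}\exp\big\{-(1+J^{-1}+n^{-1/2})x-\sqrt{2Kx}\big\}.
\]
Thus $R_\star\ge\Phi(M)$ and $R_\ell\ge\Phi(M_\ell\wedge\cJ)$, which settles the bounded cases. For $x\ge\Lambda$ we have $\Phi(x)\ge2e^{-(1+\delta_n)x}$ with $\delta_n=J^{-1}+n^{-1/2}+\sqrt{2K/\Lambda}+(\log64)/\Lambda$. This proves the remaining claims.
\end{proof}

\begin{remark}[Exact bisections]\label{rem:slack}
Take $n$ even, $\beta=L=1$, $\rho=0$, and fixed $p_1>q_1$. Put $I=I^{(1)}_{1/2}$, so that $M=nI/2$. Exchanging $k\le n/4$ nodes from each community changes the laws of $2k(n-2k)$ edges. By the Chernoff bound at $t=1/2$, maximum likelihood over bisections fails with probability at most $\sum_{1\le k\le n/4}n^{2k}e^{-k(n-2k)I}=e^{-(2-o(1))M}$. So \eqref{eq:slack} cannot be omitted.
\end{remark}

\section{The Two-Stage Algorithm}\label{sec:alg}

We recall Algorithm 3 of \cite{CLM} and put its refinement step in closed form.

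\subsection{Stage I: Leave-One-Out Initialization}

For each $i$, delete node $i$ from every layer and run an initializer on what remains. This gives an estimate $\tilde z^{\,i}$ of $z^\star_{-i}$, up to sign.

\subsection{Stage II: MAP Refinement and Alignment}

Fix $i$ and put $y=\tilde z^{\,i}$ and $\varphi_\ell=\log(P_\ell/Q_\ell)$. The maximum a posteriori (MAP) step chooses signs $(\hat s_\star,\hat s_1,\dots,\hat s_L)$ that maximize
\begin{equation}\label{eq:map}
\sum_{\ell\in[L]}\Big[\lambda\,\mathbf 1\{s_\ell=s_\star\}+\sum_{j\ne i:\,y_j=s_\ell}\varphi_\ell(A^{(\ell)}_{ij})\Big].
\end{equation}
Ties are broken arbitrarily. If $\rho=0$, the first term is replaced by the constraint $s_\ell=s_\star$.

To estimate $z^\star$, complete $\tilde z^{\,i}$ to $\bar z^{\,i}\in\{\pm1\}^n$ by putting $\hat s_\star$ in position $i$. To estimate $z^{(\ell)}$, put $\hat s_\ell$ there instead. In either case, the $i$th coordinate of the output is the majority value of $\bar z^{\,1}_j$ over $\{j:\bar z^{\,i}_j=\bar z^{\,i}_i\}$. The outputs are denoted by $\hat z^\star$ and $\hat z^{(\ell)}$.

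Define the score of layer $\ell$ and the clipping map by
\[
H_\ell=\sum_{j\ne i}y_j\varphi_\ell(A^{(\ell)}_{ij}),\qquad \tau(x)=(-\lambda)\vee(x\wedge\lambda).
\]

\begin{lemma}[Clipped form of the MAP step]\label{lem:clip}
Every maximizer of \eqref{eq:map} satisfies
\[
\hat s_\star\sum_{r\in[L]}\tau(H_r)\ge0,\qquad
\hat s_\ell\Big(H_\ell+\tau\Big(\sum_{r\ne\ell}\tau(H_r)\Big)\Big)\ge0.
\]
\end{lemma}

\begin{proof}
Up to an additive constant, twice the objective is $\sum_rs_r(\lambda s_\star+H_r)$. For a sign $s$ and real $x$,
\[
\max_{s'=\pm1}s'(\lambda s+x)=|\lambda s+x|=(\lambda\vee|x|)+s\,\tau(x).
\]
Maximizing over all $s_r$ leaves $s_\star\sum_r\tau(H_r)$ plus a constant, which gives the first claim. Maximizing only over $s_r$ with $r\ne\ell$ leaves $s_\ell H_\ell+s_\star\{\lambda s_\ell+\sum_{r\ne\ell}\tau(H_r)\}$ plus a constant. Eliminating $s_\star$ by the same identity gives the second claim. If $\rho=0$, then $\tau$ is the identity and both claims are immediate.
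\end{proof}

\section{Performance of the Algorithm}\label{sec:upper}

In this section $\log L=o(n)$. Put $\gamma_0=\rho+\sqrt{\log(nL)/n}=o(1)$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:fewflips}
\PP\big(\dH(z^{(\ell)},z^\star)\le\gamma_0n\text{ for all }\ell\big)\ge1-n^{-2}.
\end{equation}

\subsection{Performance of the Initialization}\label{sec:init}

\begin{assump}[Consistent initialization]\label{ass:init}
For some $\gamma=o(1)$, we have $\max_i\cL(\tilde z^{\,i},z^\star_{-i})\le\gamma$ with probability $1-o(1)$.
\end{assump}

The optimality theorems of \cite{CLM} assume that each run of the initializer is consistent outside an event of probability $O(n^{-1-\varepsilon})$, for some $\varepsilon>0$. This implies Assumption~\ref{ass:init} by a union bound. The next proposition is not needed to recover those theorems. It shows that the assumption can be met whenever the rates vanish.

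\begin{proposition}[An efficient initializer]\label{prop:init}
Assume \eqref{eq:standing}, $\log L=o(n)$ and $M\to\infty$. Then a polynomial-time initializer satisfies Assumption~\ref{ass:init}.
\end{proposition}
\begin{proof}See Appendix~\ref{app:init}.\end{proof}

\subsection{Performance of the Refinement}

Enlarge $\gamma$ so that $\gamma\ge\gamma_0$, and fix a node $i$. Let $\cF_i$ be generated by all labels and edges not involving $i$, together with any independent randomness used by the initializer. Let $\pi_i$ be an $\cF_i$-measurable sign minimizing $\dH(\pi_i\tilde z^{\,i},z^\star_{-i})$. Define the event
\[
G_i=\big\{\dH(\pi_i\tilde z^{\,i},z^\star_{-i})\le\gamma n\ \text{ and }\ \dH(z^{(\ell)}_{-i},z^\star_{-i})\le\gamma n\text{ for all }\ell\big\}\in\cF_i.
\]
Throughout this subsection we condition on $\cF_i$ and suppose that $G_i$ holds. Negating $y$ negates the maximizers of \eqref{eq:map}, so we may take $\pi_i=1$. Put
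\[
\xi_\ell=z_i^{(\ell)}z_i^\star,\qquad X_\ell=z_i^{(\ell)}H_\ell,\qquad Y_\ell=z_i^\star\tau(H_\ell)=\xi_\ell\,\tau(X_\ell).
\]
Each $\xi_\ell$ is a flip, and the pairs $(\xi_\ell,X_\ell)$ are independent across layers.

Call layer $\ell$ \emph{strong} if $a_\ell>\sqrt J$, and \emph{weak} otherwise. The first lemma shows that flipping and clipping cost almost nothing in a weak layer. The second is the upper-bound counterpart of Lemma~\ref{lem:test}.

\begin{lemma}[Layer-wise moment bounds]\label{lem:mgf}
There is a deterministic $\delta=o(1)$ such that, for all $t\in[0,1]$,
\begin{align*}
\E[e^{-tX_\ell}\mid\xi_\ell]&\le e^{-a_\ell(t)+\delta a_\ell}\quad\text{for every layer},\\
\E e^{-tY_\ell}&\le e^{-a_\ell(t)+\delta a_\ell}\quad\text{for every weak layer}.
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:mgf}.\end{proof}

\begin{lemma}[Chernoff bound with parity]\label{lem:chernoff}
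Let $\zeta_1,\dots,\zeta_k$ be independent flips and let $\delta\ge0$. Suppose that $\E[e^{-tW}\mid\zeta_1,\dots,\zeta_k]\le e^{-a_S(t)+\delta a_S}$ for all $t\in[0,1]$. Then
\[
\PP\big(W+\lambda(\zeta_1+\dots+\zeta_k)\le0\big)\le e^{-(1-\delta)\cE(S,k)}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:chernoff}.\end{proof}

\begin{proposition}[Node-wise errors]\label{prop:node}
With $\delta'=\delta+J^{-1/2}=o(1)$, we have on $G_i$
\[
\PP(\pi_i\hat s_\star\ne z_i^\star\mid\cF_i)\le e^{-(1-\delta')M},\qquad
\PP(\pi_i\hat s_\ell\ne z_i^{(\ell)}\mid\cF_i)\le e^{-(1-\delta')M_\ell}+e^{-(1-\delta')\cJ}.
\]
\end{proposition}

\begin{proof}
Let $\cT$ be the set of strong layers. Each contributes at least $\sqrt J$ to $|S^c|J+a_S$, whether or not it lies in $S$. By \eqref{eq:Ebasic},
\begin{equation}\label{eq:count}
|\cT|\le M/\sqrt J\le M_\ell/\sqrt J.
\end{equation}
We also have the pointwise inequality
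\begin{equation}\label{eq:key}
\xi\,\tau(x)\ge x\wedge(\lambda\xi),\qquad x\in\mathbb R,\quad\xi=\pm1.
\end{equation}

\emph{Global estimation.} By Lemma~\ref{lem:clip}, an error implies $\sum_rY_r\le0$. Put $W_r=X_r$ for strong layers and $W_r=Y_r$ for weak layers. Applying \eqref{eq:key} to each strong layer shows that, for some $T\subseteq\cT$,
\begin{equation}\label{eq:union}
\sum_{r\notin T}W_r+\lambda\sum_{r\in T}\xi_r\le0.
\end{equation}
Fix $T$. By independence across layers and Lemma~\ref{lem:mgf}, Lemma~\ref{lem:chernoff} applies with $S=T^c$ and $k=|T|$. So \eqref{eq:union} has probability at most $e^{-(1-\delta)\cI_{T^c}}\le e^{-(1-\delta)M}$. By \eqref{eq:count}, there are at most $e^{M/\sqrt J}$ choices of $T$, and the first bound follows.

\emph{Individualized estimation.} By Lemma~\ref{lem:clip}, an error implies $X_\ell+\xi_\ell\,\tau(\sum_{r\ne\ell}Y_r)\le0$. By \eqref{eq:key}, it follows that
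\[
X_\ell+\lambda\xi_\ell\le0\qquad\text{or}\qquad X_\ell+\sum_{r\ne\ell}Y_r\le0.
\]
The first event has probability at most $e^{-(1-\delta)\cJ}$, by Lemmas~\ref{lem:mgf} and~\ref{lem:chernoff} with $S=\{\ell\}$ and $k=1$. The second implies \eqref{eq:union} with $W_\ell=X_\ell$ and some $T\subseteq\cT\setminus\{\ell\}$. For these sets $\cI_{T^c}\ge M_\ell$, so the same union bound gives $e^{-(1-\delta')M_\ell}$.
\end{proof}

\subsection{Minimax Optimality}

\begin{theorem}[Upper bounds for global and individualized estimation]\label{thm:upper}
Assume \eqref{eq:standing}, $\log L=o(n)$, $M\to\infty$ and Assumption~\ref{ass:init}. There is a sequence $\delta_n=o(1)$, independent of $\ell$, such that
\begin{align*}
\inf_{z^\star\in\cP}\PP\big(\cL(\hat z^\star,z^\star)\le e^{-(1-\delta_n)M}\big)&\to1,\\
\min_{\ell\in[L]}\ \inf_{z^\star\in\cP}\PP\big(\cL(\hat z^{(\ell)},z^{(\ell)})\le e^{-(1-\delta_n)M_\ell}+e^{-(1-\delta_n)\cJ}\big)&\to1.
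\end{align*}
\end{theorem}

\begin{proof}
The event $G=\bigcap_iG_i$ has probability $1-o(1)$, by \eqref{eq:fewflips} and Assumption~\ref{ass:init}. Let $z$ be either target, $\hat z$ its estimator, and $b$ the corresponding bound in Proposition~\ref{prop:node}.

On $G$, every $\pi_i\bar z^{\,i}$ is within Hamming distance $\gamma n+1$ of $z^\star$. The set $\{j:\bar z_j^{\,i}=\bar z_i^{\,i}\}$ therefore has at least $n/(2\beta)-\gamma n-1$ elements. All but at most $2\gamma n+2$ of them satisfy $\pi_1\bar z_j^{\,1}=\pi_i\bar z_i^{\,i}$. Thus the majority vote gives $\pi_1\hat z_i=\pi_i\bar z_i^{\,i}$ for all $i$, and
\[
\E[\cL(\hat z,z)\mathbf 1_G]\le\frac1n\sum_{i=1}^n\PP(\pi_i\bar z_i^{\,i}\ne z_i,\ G_i)\le b.
\]
Markov's inequality gives $\PP(\cL(\hat z,z)>e^{\sqrt\Lambda}b)\le\PP(G^c)+e^{-\sqrt\Lambda}=o(1)$. Since $M$, $M_\ell$ and $\cJ$ are all at least $\Lambda$, we may take $\delta_n=\delta'+\Lambda^{-1/2}$.
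\end{proof}

Theorem~\ref{thm:upper} also implies the intermediate bounds \cite[Theorems 4.2 and 4.3]{CLM}. Their hypotheses force $M\to\infty$, and their sums over sets of layers contain the terms displayed above.

\appendix

\section{Proofs for the Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

Let $d\in\{0,1\}$ be the parity of $n-1$. Draw $z^\star$ uniformly from the sign vectors whose sum is $d-1$ or $d+1$. By \eqref{eq:slack}, these all lie in $\cP$. The event $\Omega_i=\{\sum_{j\ne i}z_j^\star=d\}$ has probability at least $1/2$, because its conditional probability given the sum $d\pm1$ is $(n+1\pm d)/(2n)$. On $\Omega_i$, the sign $z_i^\star$ is uniform given $z^\star_{-i}$.

Let $z$ be the target and $\hat z$ any estimator. If $\dH(\hat z,z)=u$, then exactly $u(n-u)\le n^2\cL(\hat z,z)$ unordered pairs satisfy $\hat z_i\hat z_j\ne z_iz_j$. Hence
\begin{equation}\label{eq:pairs}
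\E\cL(\hat z,z)\ge\frac14\min_{i\ne j}\PP(\hat z_i\hat z_jz_j\ne z_i).
\end{equation}
Fix a minimizing pair, condition on $\Omega_i$, and reveal all labels of all nodes other than $i$. Then $\hat z_i\hat z_jz_j$ is a guess of $z_i$ based on the available information. Revealing more can only reduce the optimal error. Write $\xi_r=z_i^{(r)}z_i^\star$.

For the first two triples in the lemma, take $\sigma=z_i^\star$. Reveal $\xi_r$ for $r\in S$, and reveal the $|S^c|$ noisy copies $z_i^{(r)}$ for $r\notin S$. If $\ell\in S$, guessing $z_i^{(\ell)}=\xi_\ell\sigma$ is the same as guessing $\sigma$. For the third triple, take $\sigma=z_i^{(\ell)}$ and reveal $z_i^\star=\xi_\ell\sigma$, which is one noisy copy.

In each case, only the edges at $i$ in the layers of $S$ carry further information about $\sigma$. We obtain the stated testing problem, with $D_r=|\sum_{j\ne i}z_j^{(r)}|$ and
\[
\E[D_r^2\mid\Omega_i]=(1-2\rho)^2d^2+4\rho(1-\rho)(n-1)\le n.
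\]
The right side of \eqref{eq:pairs} is thus at least $\frac18\E[\err(S,k,m)\mid\Omega_i]$. By symmetry, this does not depend on $i$. The minimax risk is at least the Bayes risk, so the lemma follows.\qed

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

We may assume $\cE(S,k)<\infty$. Fix one outcome of the $k$ copies with sum $-\epsilon_k$. Let $\mu_\pm(w)$ be the probability, given $\sigma=\pm1$, of seeing this outcome and the edge values $w$. Then
\[
\err(S,k,m)\ge\frac12\sum_w\mu_+(w)\wedge\mu_-(w).
\]
Put $Z(t)=\sum_w\mu_+(w)^{1-t}\mu_-(w)^t$. By \eqref{eq:flips},
\[
-\log Z(t)=k\log2+kJ+\epsilon_k(1-2t)\frac\lambda2+\sum_{r\in S}\big[m_rh_r(t)+(n-1-m_r)h_r(1-t)\big].
\]
By Lemma~\ref{lem:info}, each bracket is at most $\frac12(n+D_r)I_t^{(r)}\le a_r(t)+D_ra_r/n$. With \eqref{eq:lambda}, this gives
\begin{equation}\label{eq:Z}
-\log Z(t)\le(k+1)\log2+\cE(S,k)+\frac1n\sum_{r\in S}D_ra_r,\qquad t\in[0,1].
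\end{equation}

Now let $t$ minimize $Z$ on $[0,1]$, and define
\[
\nu=\frac{\mu_+^{1-t}\mu_-^t}{Z(t)},\qquad V=\log\frac{\mu_-}{\mu_+},\qquad g(v)=\max\{tv,-(1-t)v\}.
\]
Then $\nu$ is a probability mass function and $\mu_+\wedge\mu_-=Z(t)\,\nu\,e^{-g(V)}$. The mean $\bar v=\E_\nu V$ equals $(\log Z)'(t)$. By minimality, $\bar v=0$ if $0<t<1$, while $\bar v\ge0$ if $t=0$ and $\bar v\le0$ if $t=1$. So $g(\bar v)=0$ always. Since $g$ is $1$-Lipschitz, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_w\mu_+(w)\wedge\mu_-(w)\ge Z(t)e^{-\E_\nu|V-\bar v|}\ge Z(t)e^{-\sqrt{\operatorname{Var}_\nu V}}.
\end{equation}
Under $\nu$ the edges are independent, and those of layer $r$ have means in $[q_r,p_r]$. Each enters the affine function $V$ with coefficient $\pm\kappa_r$, where $\kappa_r=\log\frac{p_r(1-q_r)}{q_r(1-p_r)}$. Lemma~\ref{lem:info} therefore gives $\operatorname{Var}_\nu V\le n\sum_{r\in S}p_r\kappa_r^2\le2Ka_S$. Combining this with \eqref{eq:Z} and \eqref{eq:jensen} proves the lemma.\qed

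\section{Proofs for the Upper Bounds}

\subsection{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

Drop the index $\ell$, so that $z=z^{(\ell)}$, and condition on $\xi$. Then $X=\sum_{j\ne i}y_jz_jU_j$, where the variables $U_j=z_iz_j\varphi(A_{ij})$ are independent. Each $U_j$ is the log-likelihood ratio of the true law of $A_{ij}$ against the other law. Hence
\[
\E e^{-tU_j}=\begin{cases}e^{-h(t)}&\text{if }z_j=z_i,\\ e^{-h(1-t)}&\text{if }z_j\ne z_i,\end{cases}
\qquad\quad
\E e^{tU_j}\le(\E e^{U_j})^t\le e^{KI_{1/2}}.
\]
The last step uses Lemma~\ref{lem:info}, since $\E e^{U_j}-1$ is $\chi^2(P\|Q)$ or $\chi^2(Q\|P)$.

Define $\eta=o(1)$ by $(1-\eta)n/2=n/(2\beta)-2\gamma n-1$. On $G_i$, each of the sets $\{j:y_j=z_j=1\}$ and $\{j:y_j=z_j=-1\}$ has at least $(1-\eta)n/2$ elements. At most $\eta n$ indices lie in neither. Multiplying over $j$ and using $h\ge0$, we obtain
\[
\E[e^{-tX}\mid\xi]\le e^{-(1-\eta)a(t)+2K\eta a}\le b:=e^{-a(t)+(2K+1)\eta a},
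\qquad \E[e^{\pm tX}\mid\xi]\le e^{2Ka}.
\]
This proves the first claim. It also proves the second if $\rho=0$, since then $Y=X$.

For $\rho>0$, use $Y=\tau(\xi X)$ to write $e^{-tY}\le e^{-t\xi X}+\mathbf 1\{|X|>\lambda\}$. We have $\cosh\lambda-1=\frac{(1-2\rho)^2}{2\rho(1-\rho)}\ge\frac1{8\rho}$. So Markov's inequality for $\cosh X-1$ gives $\PP(|X|>\lambda)\le8\rho(e^{2Ka}-1)$. Since $b\ge e^{-a}$,
\begin{align*}
\E e^{-tY}&\le(1-\rho)b+\rho e^{2Ka}+8\rho(e^{2Ka}-1)\\
&\le b+9\rho(e^{2Ka}-e^{-a})\le b\big[1+9\rho(e^{(2K+1)a}-1)\big].
\end{align*}
If $a\le\sqrt J$, the bounds $e^x-1\le xe^x$ and $\rho\le e^{-2J}$ show that the last bracket is at most
\[
\exp\big\{9(2K+1)e^{-2J+(2K+1)\sqrt J}\,a\big\}.
\]
This is $e^{o(1)a}$, because $J\to\infty$.\qed

\subsection{Proof of Lemma~\ref{lem:chernoff}}\label{app:chernoff}

Consider one outcome of the flips, with sum $x$. By \eqref{eq:flips} and Markov's inequality, its contribution to the probability is at most
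\[
2^{-k}\exp\big\{-kJ+(1-2t)\lambda x/2-a_S(t)+\delta a_S\big\}\qquad\text{for any }t\in[0,1].
\]
If $k$ is even, take $t=1/2$. If $k$ is odd, then $|x|\ge1$. Since $a_S(t)=a_S(1-t)$, the maximum in \eqref{eq:E} is attained at some $t_0\le1/2$. Take $t=t_0$ when $x<0$ and $t=1-t_0$ when $x>0$. Then $(1-2t)\lambda x/2\le-(1-2t_0)J$ by \eqref{eq:lambda}.

In both cases the contribution is at most $2^{-k}e^{-\cE(S,k)+\delta a_S}$. Sum over the $2^k$ outcomes and use $a_S\le\cE(S,k)$.\qed

\subsection{Proof of Proposition~\ref{prop:init}}\label{app:init}

For a real square matrix $N$, let $\|N\|$ be the maximum of $u^\top Nv$ over sign vectors $u,v$. This norm does not increase on passing to a principal submatrix. We use Grothendieck's inequality in the following form (see \cite[Section 3]{GV}): $|\langle N,\Theta\rangle|\le2\|N\|$ for every positive semidefinite $\Theta$ with unit diagonal.

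Let $B$ have zero diagonal and off-diagonal entries
\[
B_{jk}=\sum_{\ell\in[L]}\frac{p_\ell-q_\ell}{p_\ell}\Big(A^{(\ell)}_{jk}-\frac{p_\ell+q_\ell}2\Big).
\]
The initializer finds a maximizer $\hat\Theta$ of $\langle B_{-i,-i},\Theta\rangle$ over positive semidefinite $\Theta$ with unit diagonal. It returns the signs of a leading eigenvector of $\hat\Theta$.

Put $\Delta_\ell=(p_\ell-q_\ell)^2/p_\ell$ and $\Delta=\sum_\ell\Delta_\ell$. By Lemma~\ref{lem:info}, $n\Delta\ge2a_{[L]}/K\to\infty$. Condition on all labels, and let $\bar B$ be the conditional mean of $B$. For fixed sign vectors $u,v$, the variable $u^\top(B-\bar B)v$ is a sum of independent centered terms bounded by $2$, with total variance at most $2n^2\Delta$. With $\varepsilon=\sqrt{12/(n\Delta)}=o(1)$, Bernstein's inequality gives
\[
\PP\big(u^\top(B-\bar B)v>\varepsilon n^2\Delta\big)\le\exp\Big\{-\frac{\varepsilon^2n^2\Delta}{4+4\varepsilon/3}\Big\}\le e^{-2n}.
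\]
A union bound over the $4^n$ pairs $(u,v)$ gives $\|B-\bar B\|\le\varepsilon n^2\Delta$ with probability $1-o(1)$. Also, $\bar B_{jk}=\frac12\sum_\ell\Delta_\ell z_j^{(\ell)}z_k^{(\ell)}$ for $j\ne k$. On the event in \eqref{eq:fewflips}, summing absolute values of entries gives $\|\bar B-\frac\Delta2z^\star z^{\star\top}\|\le(2\gamma_0+1/n)n^2\Delta$. So, with probability $1-o(1)$,
\[
\big\|B-\tfrac\Delta2z^\star z^{\star\top}\big\|=o(n^2\Delta).
\]

On this event, fix any $i$ and write $z=z^\star_{-i}$ and $n'=n-1$. Optimality of $\hat\Theta$ and Grothendieck's inequality give
\[
\tfrac\Delta2\big(n'^2-z^\top\hat\Theta z\big)\le\big\langle\tfrac\Delta2zz^\top-B_{-i,-i},\ zz^\top-\hat\Theta\big\rangle=o(n^2\Delta).
\]
Thus $z^\top\hat\Theta z\ge(1-\theta)n'^2$ for a deterministic $\theta=o(1)$. Since $\operatorname{tr}\hat\Theta=n'$, the top eigenvalue lies in $[(1-\theta)n',n']$ and the others are at most $\theta n'$. The leading unit eigenvector $v$ therefore satisfies $\langle v,z\rangle^2\ge(1-2\theta)n'$.

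Orient $v$ so that $\langle v,z\rangle>0$. If its signs disagree with $z$ in $d$ places, then $\langle v,z\rangle^2\le n'-d$ by the Cauchy--Schwarz inequality. Hence $d\le2\theta n'$. Finally, an additive error of $o(n^2\Delta)$ in the semidefinite program does not affect the argument, so the initializer runs in polynomial time.\qed

\section{Properties of the Information Quantities}

\begin{lemma}[Elementary bounds]\label{lem:info}
Assume \eqref{eq:standing}, fix a layer and drop its index. Let $K=4C^2/c^2$, $\Delta=(p-q)^2/p$ and $\kappa=\log\frac{p(1-q)}{q(1-p)}$. For $t\in[0,1]$, we have $h(t)\ge0$ and $I_t=I_{1-t}\le I_{1/2}$. Moreover,
\[
\Delta/4\le I_{1/2}\le K\Delta,\qquad \max\{p\kappa^2,\ \chi^2(P\|Q),\ \chi^2(Q\|P)\}\le KI_{1/2}.
\]
\end{lemma}

\begin{proof}
By H\"older's inequality $h$ is concave, and $h(0)=h(1)=0$. This gives the claims about $h(t)$ and $I_t$. Since $-\log x\ge1-x$,
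\[
I_{1/2}\ge\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\ge(\sqrt p-\sqrt q)^2\ge\Delta/4.
\]
Next, $q(1-p)\ge cp/C$. Both $\chi^2$ divergences are at most $\frac{(p-q)^2}{q(1-p)}\le(C/c)\Delta$. Also $\kappa=\log\big(1+\frac{p-q}{q(1-p)}\big)\le\frac{C(p-q)}{cp}$, so $p\kappa^2\le(C/c)^2\Delta$. Finally, Jensen's inequality gives $I_{1/2}\le\E_P\log(P/Q)\le\chi^2(P\|Q)\le K\Delta$.
\end{proof}

\end{document}
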